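# A Short Convergence Proof for the Zhao–Fan Updating Rule of the Levenberg–Marquardt Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Fan proposed a Levenberg–Marquardt (LM) algorithm for nonlinear equations with parameter $\lambda_k=\mu_k\|F_k\|^2$, where after a successful iteration $\mu_k$ is updated from the gradient norm of the merit function. Their main theorem gives quadratic convergence when the iterates approach the solution set and stay near a solution at which the Jacobian is locally Lipschitz and a local error bound holds. We give a short, self-contained proof of this theorem. It needs no singular value decomposition, matrix perturbation theory or Cauchy decrease estimate, and it removes a restriction on the decrease factor of $\mu_k$ used in the original proof. We also shorten the proof of global convergence for Lipschitz $F$ with Lipschitz Jacobian. Under the same local hypotheses, $\lambda_k=\mu_k\|F_k\|^\delta$ gives Q-quadratic convergence for $1<\delta<2$, as Zhao and Fan conjectured, but need not do so for $\delta=1$.

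**Keywords** Levenberg–Marquardt method · Nonlinear equations · Local error bound · Quadratic convergence

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with Jacobian $J$. We study the equation

$$F(x)=0, \tag{1.1}$$

whose solution set is denoted by $X^*$. Norms are Euclidean, and $g(x)=J(x)^TF(x)$ is half the gradient of the merit function $\|F(x)\|^2$. The values of $F,J,g$ at an iterate $x_k$ are written $F_k,J_k,g_k$.

Given $\lambda_k>0$, the LM method [8, 9] takes as its trial step the minimizer $d_k$ of

$$\varphi_k(d)=\|F_k+J_kd\|^2+\lambda_k\|d\|^2. \tag{1.2}$$

The step is judged by the ratio $r_k=Ared_k/Pred_k$, where

$$Ared_k=\|F_k\|^2-\|F(x_k+d_k)\|^2,\qquad Pred_k=\|F_k\|^2-\|F_k+J_kd_k\|^2 .$$

Yamashita and Fukushima [12] discovered that, for $\lambda_k=\|F_k\|^2$, a local error bound can replace nonsingularity of the Jacobian in the proof of quadratic convergence. Fan and Yuan [5] extended this to $\lambda_k=\|F_k\|^\delta$ with $\delta\in[1,2]$. Fan [4] used $\lambda_k=\mu_k\|F_k\|$, with a multiplier $\mu_k$ controlled by $r_k$.

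Zhao and Fan [13, 14] control the multiplier differently. They increase it after a rejected step, and after an accepted step they set

$$\mu_{k+1}=\begin{cases}c_0\mu_k,&\text{if }\mu_k\|g_k\|<p_1,\\ \mu_k,&\text{if }p_1\le\mu_k\|g_k\|\le p_2,\\ \max\{c_1\mu_k,m\},&\text{if }\mu_k\|g_k\|>p_2.\end{cases} \tag{1.3}$$

Their main result [14, Theorem 3.1] is that, with $\lambda_k=\mu_k\|F_k\|^2$, iterates that approach $X^*$ converge quadratically under a local error bound and a Lipschitz condition on $J$. The difficulty is that $\mu_k\to\infty$ under this rule (Remark 3.1). Local analyses that rest on a bounded multiplier, such as those in [3, 10], therefore do not apply.

The proof in [14] is the only earlier one we know. It uses seven lemmas, Powell's estimate of the predicted reduction [11], the singular value decomposition (SVD) and perturbation bounds for singular values. Three of the lemmas [14, Lemmas 3.4–3.6] serve to bound $\mu_k\|F_k\|$. They require $c_1$ to lie below a problem-dependent threshold, a condition that does not appear in the statement of the theorem.

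In this paper we prove the theorem for every $c_1\in(0,1)$ from three short lemmas. There are two simplifications in the treatment of the updating rule.

- We follow $\mu_k\|F_k\|$ instead of $\mu_k\|g_k\|$. Since $\|F_k\|$ is monotone, this product can grow only when $\mu_k$ grows, and $\mu_k$ grows only when the product is below a fixed constant. How fast $\mu_k$ decreases is irrelevant.
- We estimate the residual at the trial point before knowing whether the step is accepted. Acceptance then follows from $Pred_k\le\|F_k\|^2$, so there is no need to prove $r_k\to1$.

The individual estimates have precedents, although we prove all of them here. The bound on the step is that of [12], and the gradient inequality (3.4) is a form of [14, Lemma 3.2]. Obtaining the rate from the gradient at the new point, rather than from an SVD, is also a known device; see Fischer [7], Ahookhosh et al. [1, Proposition 4], Behling et al. [2] and Filippozzi et al. [6, Lemma 7]. Inequality (2.5) is a variant of the majorization lemma of Marumo et al. [10, Lemma 1]. Our contribution is the argument that combines these estimates under rule (1.3).

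Section 2 recalls the algorithm and proves its global convergence. Section 3 proves the main theorem and uses nothing from Section 2 after Lemma 2.1. Section 4 treats the conjecture of [14] on other powers of $\|F_k\|$, and Section 5 concludes.

## 2 The LM Algorithm and Global Convergence

We use the following notation for the trial point and the linearized residual:

$$y_k=x_k+d_k,\qquad u_k=F_k+J_kd_k.$$

**Algorithm 2.1** (Zhao and Fan [14])

*Step 1.* Choose $x_0\in\mathbb R^n$, $\mu_0>m>0$, $0<p_0<p_1<p_2<1$, $0<c_1<1<c_0$ and $\varepsilon\ge0$. Put $k=0$.

*Step 2.* Stop if $\|g_k\|\le\varepsilon$. Otherwise put $\lambda_k=\mu_k\|F_k\|^2$ and find $d_k$ from

$$(J_k^TJ_k+\lambda_kI)d_k=-g_k. \tag{2.1}$$

*Step 3.* If $r_k\ge p_0$ (a *successful* iteration), put $x_{k+1}=y_k$ and define $\mu_{k+1}$ by (1.3). Otherwise put $x_{k+1}=x_k$ and $\mu_{k+1}=c_0\mu_k$. Increase $k$ by one and return to Step 2.

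We consider runs that do not stop, so $g_k$, $F_k$ and $d_k$ are nonzero. Constants in $O(\cdot)$ are independent of $k$. The convergence proofs use only the following property of the multiplier.

> **(P)** We have $m\le\mu_{k+1}\le c_0\mu_k$. Moreover, $\mu_{k+1}>\mu_k$ only if iteration $k$ is unsuccessful or $\mu_k\|g_k\|<p_1$.

Recall also that if $J$ is $L_1$-Lipschitz on the segment $[x,y]$, then

$$\|F(y)-F(x)-J(x)(y-x)\|\le\tfrac12L_1\|y-x\|^2. \tag{2.2}$$

**Lemma 2.1** *For every $k$,*

$$0<\lambda_k\|d_k\|^2\le Pred_k\le\|F_k\|^2, \tag{2.3}$$

*so $\|F_k\|$ is nonincreasing. If iteration $k$ is unsuccessful, then*

$$(1-p_0)\|F_k\|^2<\|F(y_k)\|^2. \tag{2.4}$$

*If, in addition, $J$ is $L_1$-Lipschitz on $[x_k,y_k]$, then*

$$(1-p_0)\lambda_k<L_1\|F(y_k)\|. \tag{2.5}$$

*Proof* Inequality (2.3) follows from $\varphi_k(d_k)\le\varphi_k(0)$ and the definition of $Pred_k$. At an unsuccessful iteration, $Ared_k<p_0Pred_k\le p_0\|F_k\|^2$, which is (2.4). By (2.3) and (2.2), such an iteration also satisfies

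$$\begin{aligned}(1-p_0)\lambda_k\|d_k\|^2&<Pred_k-Ared_k=\|F(y_k)\|^2-\|u_k\|^2\\&\le2F(y_k)^T\big(F(y_k)-u_k\big)\le L_1\|F(y_k)\|\,\|d_k\|^2 .\end{aligned}$$

This gives (2.5). □

The lemma also yields a direct proof of the global result [14, Theorem 2.2].

**Assumption 2.1** On $\mathbb R^n$, $J$ is $L_1$-Lipschitz and $F$ is $L_2$-Lipschitz.

**Theorem 2.1** *Under Assumption 2.1, either Algorithm 2.1 stops or $\|g_k\|\to0$.*

*Proof* Since $\|J_k\|\le L_2$, the claim is clear if $\|F_k\|\to0$. Otherwise $\|F_k\|$, and hence $\lambda_k$, is bounded away from zero. By (2.1), $\lambda_k\|d_k\|\le\|g_k\|\le(L_2^2+\lambda_k)\|d_k\|$, so

$$\|d_k\|=O(\|g_k\|)=O(1),\qquad \|g_k\|=O(\lambda_k\|d_k\|). \tag{2.6}$$

The numbers $D_k=\|F_k\|^2-\|F_{k+1}\|^2\ge0$ are summable. At a successful iteration we have $D_k\ge p_0\lambda_k\|d_k\|^2$ and $\|g_{k+1}-g_k\|\le(L_1\|F_0\|+L_2^2)\|d_k\|$. Hence (2.6) gives

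$$\big|\|g_{k+1}\|^2-\|g_k\|^2\big|=O(\|g_k\|\|d_k\|)=O(\lambda_k\|d_k\|^2)=O(D_k).$$

At an unsuccessful iteration the left side is zero. Therefore $\|g_k\|$ has a limit $\tau$.

Suppose $\tau>0$. Since $\|F(y_k)\|\le\|F_0\|+L_2\|d_k\|=O(1)$, (P) and (2.5) show that $\mu_k$ can increase only when it is below a fixed constant. Thus $\mu_k$ and $\lambda_k$ are bounded, and so infinitely many iterations are successful. Along these, $\|g_k\|^2=O(\lambda_k^2\|d_k\|^2)=O(D_k)\to0$, a contradiction. □

## 3 Local Convergence

We work under the hypotheses of [14, Sect. 3]. Let $N(x^*,b)$ be the closed ball with centre $x^*$ and radius $b$.

**Assumption 3.1** There are $x^*\in X^*$ and $b_1,c,L_1>0$ such that the following hold, with $N=N(x^*,b_1)$.

(a) The local error bound holds:

$$c\,\operatorname{dist}(x,X^*)\le\|F(x)\|\qquad\text{for all }x\in N. \tag{3.1}$$

(b) $J$ is $L_1$-Lipschitz on $N$.

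(c) $\operatorname{dist}(x_k,X^*)\to0$, and for some $b<b_1$ we have $x_k\in N(x^*,b)$ for all large $k$.

Part (c) is the standing hypothesis of [14, Sect. 3], where the lemmas take $b=b_1/2$.

Put $L_2=\max_{x\in N}\|J(x)\|$, so that $F$ is $L_2$-Lipschitz on $N$. For each $x$, let $\bar x$ be a nearest point of $X^*$. By (c), $\bar x_k\in N$ for large $k$, and thus $\|F_k\|\le L_2\|x_k-\bar x_k\|\to0$.

### 3.1 Some Properties

The first lemma collects what we need from the error bound.

**Lemma 3.1** *Under Assumption 3.1, for all large $k$ we have $y_k\in N$,*

$$\|d_k\|=O(\|F_k\|), \tag{3.2}$$

$$\|F(y_k)\|=O(\|F_k\|), \tag{3.3}$$

$$c\|F(x)\|\le2\|g(x)\|\quad\text{for }x=x_k\text{ and }x=y_k. \tag{3.4}$$

*Proof* For $x$ with $x,\bar x\in N$, put $s=\bar x-x$ and $w=F(x)+J(x)s$. By (3.1) and (2.2),

$$\|s\|\le\frac{\|F(x)\|}{c},\qquad\|w\|\le\frac{L_1}{2c^2}\|F(x)\|^2. \tag{3.5}$$

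Take $x=x_k$. Since $d_k$ minimizes $\varphi_k$ and $\lambda_k\ge m\|F_k\|^2$,

$$\|d_k\|^2\le\frac{\varphi_k(s)}{\lambda_k}=\frac{\|w\|^2}{\lambda_k}+\|s\|^2=O(\|F_k\|^2).$$

This is (3.2). In particular $d_k\to0$, so $y_k,\bar y_k\in N$ for large $k$ by (c). Then $\|F(y_k)\|\le\|F_k\|+L_2\|d_k\|$ gives (3.3).

Now let $x=x_k$ or $x=y_k$. In both cases $F(x)\to0$, so (3.5) gives $\|w\|\le\frac12\|F(x)\|$ for large $k$. Hence

$$\|F(x)\|^2=F(x)^Tw-g(x)^Ts\le\tfrac12\|F(x)\|^2+c^{-1}\|g(x)\|\,\|F(x)\|,$$

and (3.4) follows. □

The second lemma controls the multiplier.

**Lemma 3.2** *Under Assumption 3.1, the sequence $\mu_k\|F_k\|$ is bounded.*

*Proof* Let $k$ be large and suppose $\mu_{k+1}>\mu_k$. By (P) there are two possibilities. If $\mu_k\|g_k\|<p_1$, then $\mu_k\|F_k\|<2p_1/c$ by (3.4). If the iteration is unsuccessful, then $\mu_k\|F_k\|^2\le\lambda_k=O(\|F_k\|)$ by (2.5) and (3.3). In either case $\mu_k\|F_k\|\le T$, with $T$ independent of $k$.

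Since $\|F_{k+1}\|\le\|F_k\|$ and $\mu_{k+1}\le c_0\mu_k$, it follows that for all large $k$, whether or not $\mu_k$ increases,

$$\mu_{k+1}\|F_{k+1}\|\le\max\{\mu_k\|F_k\|,\;c_0T\}.$$

The claim follows by induction. □

### 3.2 Quadratic Convergence

We can now prove [14, Theorem 3.1], for all parameters allowed in Step 1.

**Theorem 3.1** *Under Assumption 3.1, all but finitely many iterations of Algorithm 2.1 are successful, and $x_k$ converges to some $\hat x\in X^*$ with*

$$\|x_{k+1}-\hat x\|=O(\|x_k-\hat x\|^2),\qquad\|d_{k+1}\|=O(\|d_k\|^2).$$

*Proof* Let $k$ be large. Equation (2.1) says that $J_k^Tu_k=-\lambda_kd_k$. Therefore

$$g(y_k)=\big(J(y_k)-J_k\big)^TF(y_k)+J_k^T\big(F(y_k)-u_k\big)-\lambda_kd_k.$$

By (3.4) and (2.2),

$$\tfrac c2\|F(y_k)\|\le L_1\|d_k\|\,\|F(y_k)\|+\tfrac12L_1L_2\|d_k\|^2+\lambda_k\|d_k\|,$$

so (3.2) and (3.3) give

$$\|F(y_k)\|=O\big(\|F_k\|^2+\lambda_k\|F_k\|\big). \tag{3.6}$$

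By Lemma 3.2,

$$\lambda_k=O(\|F_k\|). \tag{3.7}$$

Hence $\|F(y_k)\|=O(\|F_k\|^2)$. As $F_k\to0$, this rules out (2.4) for large $k$. The iteration is thus successful, and

$$\|F_{k+1}\|=O(\|F_k\|^2). \tag{3.8}$$

In particular, $\|F_{k+1}\|\le\frac12\|F_k\|$ for large $k$, so $\sum_{j\ge k}\|d_j\|=O(\|F_k\|)$ by (3.2). Consequently $x_k$ converges to a point $\hat x\in X^*\cap N$, and $\|x_k-\hat x\|=O(\|F_k\|)$. Conversely,

$$\|F_k\|\le L_2\|x_k-\hat x\|,\qquad \|F_k\|\le2\|F_k-F_{k+1}\|\le2L_2\|d_k\|.$$

So $\|x_k-\hat x\|$ and $\|d_k\|$ are both within constant factors of $\|F_k\|$, and both rates follow from (3.8). □

*Remark 3.1* By (P), Lemma 3.2 and (3.8), $\mu_{k+1}\|F_{k+1}\|=O(\mu_k\|F_k\|^2)\to0$. Hence $\mu_k\|g_k\|\to0$, and (1.3) eventually gives $\mu_{k+1}=c_0\mu_k$ at every iteration. The multiplier is therefore unbounded in every run covered by the theorem.

## 4 Other Powers of the Residual Norm

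Suppose that Step 2 uses $\lambda_k=\mu_k\|F_k\|^\delta$. Zhao and Fan noted convergence of order $\delta$ for $\delta\in(1,2]$ [14, Remark 3.1], and conjectured a quadratic rate for all $\delta\in[1,2)$ [14, Sect. 5]. We take "quadratic" in the sense of Theorem 3.1, that is, Q-quadratic. The conjecture then holds except at $\delta=1$.

**Theorem 4.1** *Let $1<\delta<2$ and use $\lambda_k=\mu_k\|F_k\|^\delta$ in Algorithm 2.1. Under Assumption 3.1, all conclusions of Theorem 3.1 hold.*

*Proof* Lemma 2.1 is valid for any $\lambda_k>0$. Lemmas 3.1 and 3.2 and estimate (3.6) use the formula for $\lambda_k$ only through $\lambda_k\ge\mu_k\|F_k\|^2$, which holds once $\|F_k\|\le1$. It therefore suffices to prove (3.7).

Lemma 3.2 gives $\lambda_k=O(\|F_k\|^{\delta-1})\to0$, so $\|F(y_k)\|=o(\|F_k\|)$ by (3.6). By (2.4), the iterations are eventually successful, and hence $\|F_{k+1}\|/\|F_k\|\to0$. Put $\rho_k=\lambda_k/\|F_k\|=\mu_k\|F_k\|^{\delta-1}$. By (P),

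$$\frac{\rho_{k+1}}{\rho_k}\le c_0\left(\frac{\|F_{k+1}\|}{\|F_k\|}\right)^{\delta-1}\to0.$$

Thus $\rho_k\to0$, which gives (3.7). □

**Example 4.1** Let $\delta=1$, $n=1$, $F(x)=x$, $x_0\ne0$ and $\varepsilon=0$. Then $r_k=1$, $\lambda_k=\mu_k|x_k|=\mu_k|g_k|$ and

$$x_{k+1}=\frac{\lambda_k}{1+\lambda_k}\,x_k\ne0.$$

By (P), $\lambda_{k+1}\le\max\{\lambda_k,c_0p_1\}$. So $\lambda_k$ is bounded, $x_k\to0$, and Assumption 3.1 holds.

If $\mu_k$ were bounded, then $\mu_k|g_k|\to0$, and (1.3) would give $\mu_{k+1}=c_0\mu_k$ for all large $k$, a contradiction. Hence

$$\frac{|x_{k+1}|}{|x_k|^2}=\frac{\mu_k}{1+\lambda_k}$$

is unbounded, and the convergence is not Q-quadratic. Since $|d_k|=|x_k|/(1+\lambda_k)$, the estimate $|d_{k+1}|=O(|d_k|^2)$ fails as well.

## 5 Conclusion and Discussion

Under the hypotheses of [14], quadratic convergence of the Zhao–Fan algorithm reduces to two facts. The product $\mu_k\|F_k\|$ is bounded, by monotonicity of the residual norm, and the trial residual satisfies (3.6), by the normal equations. Acceptance of the steps and convergence of the iterates then follow directly.

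The proofs use the update of $\mu_k$ only through (P). They therefore need no condition on $c_1$ or $p_2$ beyond those in Step 1, and they apply to any other rule with that property. The same local argument covers $\lambda_k=\mu_k\|F_k\|^\delta$ for $1<\delta\le2$, and Example 4.1 shows that the Q-quadratic rate does not extend to $\delta=1$. Since the algorithm is unchanged, we refer to [14] for numerical results.
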